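\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{axiom}[1][]{\par\medskip\noindent\textbf{#1.}\ }{\par\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Truthful Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a firm can compensate workers who are privately informed about their productivities. Each worker reports what she can produce at each task, and the firm chooses the assignment with the highest reported output. A report is checked only at the task the worker is assigned. In the model of Stovall (2021), we characterize the measurable rules that are strategy-proof and pay out all output. They are exactly the Impartial rules, in which a worker's share of each level of output is determined without her own report. The only symmetric one is the Egalitarian rule, and under any of them the workers' marginal rewards sum to one. Thus the free-rider problem of team production arises even though each worker's output is observed. For positive productivities, the characterization extends to every continuous, strictly increasing, and unbounded technology that has a task open to all workers but limited to one. When output is additive and workers are assigned to shifts, the axioms (with symmetry) force equal pay if and only if some shift has a single position.
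\end{abstract}

\section{Introduction}

Can a firm reward its workers for abilities that only they know? \citet{stovall} considers a firm that assigns workers to tasks so as to maximize output and then divides that output among them. A worker who is given a poor task for the good of the group has a claim to be paid for what she could have done elsewhere, and most of the rules he studies honor that claim. These rules need the productivity of every worker at every task, which Stovall acknowledges may be hard to obtain. The firm sees what a worker does. What she would have done is something it has to ask her.

For example, consider a law partnership that must decide who will lead its largest case and who will do the routine work. Each partner knows her own strengths. If she overstates her skill in court and is given the case, she will be found out. But she can overstate it just enough to come second, be given the routine work, and ask to be compensated for her sacrifice. The partnership could answer by paying each partner only for what she actually produces. Then she has a reason to conceal that she is good at routine work.

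We ask which compensation rules avoid both problems. Our incentive axiom, Strategy-Proofness, is a weak one. It only says that a worker cannot gain from a lie that has no chance of being discovered. We combine it with Efficiency, which says that all output is paid to the workers. Rules are assumed to be Borel measurable, but they need not be continuous, linear, or anonymous.

Our main result describes all rules that satisfy the two axioms (Theorem~\ref{thm:main}). We call them Impartial rules. Such a rule uses the reports to draw up a schedule that divides each amount of output, from the announced amount upward, among the workers. No worker's entry in the schedule depends on her own report. She can therefore affect her compensation only by changing the amount to be divided.

This has three consequences in Stovall's model. First, the Egalitarian rule is the only efficient and strategy-proof rule that treats identical workers equally (Theorem~\ref{thm:egal}). Second, giving up equal treatment does not make room for merit. Under every efficient and strategy-proof rule, each productivity profile earns an equal share once we average over the names of the workers (Corollary~\ref{cor:merit}). Third, when workers can raise their productivities through effort, their marginal costs of effort sum to one in every pure equilibrium, whereas maximizing surplus requires each of them to equal one (Corollary~\ref{cor:effort}). This is the free-rider problem of \citet{holmstrom82}. Since \citet{alchian} it has usually been attributed to the difficulty of measuring individual output. Here individual output is measured perfectly, and the problem remains.

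The two characterizations do not rely on output being additive. With positive productivities, they allow any synergies among workers, as long as output is continuous, strictly increasing, and unbounded in each worker's performance. It is enough that one task be open to every worker and limited to one of them. (Theorem~\ref{thm:egal} also needs the technology to treat workers alike.) Some such rivalry is necessary, and we find the exact boundary for two families of additive technologies (Theorem~\ref{thm:sharp}). If workers are assigned to shifts, the characterization in Theorem~\ref{thm:main} holds if and only if some shift has a single position. If they all work on one project chosen from a list, it holds if and only if there are at least as many projects as workers.

The closest paper is \citet{stovall}, from which we take the model and the fairness axioms. He derives the Egalitarian rule from a solidarity requirement: nobody should lose when others become more productive. Theorem~\ref{thm:egal} implies his result, and reaches equal pay with no appeal to solidarity. It thereby offers a reason for the equal sharing that is commonly assumed in models of partnerships \citep{farrell,levin}.

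The incentive problem goes back to \citet{groves}. Partial verification of reports was studied by \citet{green86}, and verification through the performance of assigned tasks by \citet{nisan}; see also \citet{porter} and \citet{zhao}. \citet{juarez} characterize the profit-sharing mechanisms that lead agents to allocate their time efficiently across projects. Our first lemma is a counterpart of their finding that an agent's choices should reach her through total profit. Our second lemma uses the alternating sum over a cube that \citet{walker} applied to Groves mechanisms. The notion of impartiality is from \citet{declippel}, who impose it as an axiom on the division of a fixed sum. To our knowledge, its derivation from strategy-proofness and budget balance in production is new.

Other papers find that measures of individual output have little value in teams, for different reasons. \citet{mcafee} consider a Bayesian principal who can break the budget. \citet{dai} consider a principal who ranks contracts by their worst case over unknown actions. Those are results about which contracts are optimal, while ours is about which are feasible.

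\section{Framework}

We write $\one$ for a vector of ones. For a matrix $p$ whose rows are indexed by workers, $p_i$ is the row of worker $i$ and $p_K$ consists of the rows in $K$. The remaining rows are $p_{-i}$ and $p_{-K}$. ``Almost every'' refers to Lebesgue measure. A statement about almost every $p_{-K}$ simply holds when $K$ contains all workers.

\subsection{Definitions}

Fix a set of workers $I=\{1,\ldots,n\}$ with $n\geq2$ and a finite set of tasks $T$. Productivities lie in $Z=(0,\infty)$, with one exception noted below. A \emph{productivity matrix} is an element $p$ of $Z^{I\times T}$, and $p_i$ is the \emph{profile} of worker $i$. The entry $p_i^t$ is the highest level at which $i$ can perform task $t$. She can also perform it at any lower level.

A \emph{technology} consists of a nonempty set $A$ of \emph{assignments} $a:I\to T$ and, for each $a\in A$, a production function $f_a:Z^I\to\mathbb{R}_+$. Each $f_a$ is continuous, and is strictly increasing and unbounded in each argument. Define
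\[
v(a,p)\coloneqq f_a\big(p_1^{a(1)},\ldots,p_n^{a(n)}\big),\qquad y(p)\coloneqq\max_{a\in A}v(a,p),
\]
and let $A^*(p)$ be the set of assignments that attain the maximum. The function $y$ is continuous and weakly increasing. It rises strictly, and without bound, as we add a positive constant to every entry of one row.

The technology is \emph{additive} if each $f_a$ is the sum of its arguments. The \emph{standard technology} is that of \citet{stovall}. It is additive, $|T|\geq n$, and $A$ is the set of injective assignments. For this technology we follow him in allowing zero productivities, so $Z=[0,\infty)$.

A \emph{contest} is a list of tasks $(t_1,\ldots,t_n)$ such that
\begin{enumerate}
\item[(i)] for each $i$, some $a\in A$ has $a(i)=t_i$; and
\item[(ii)] each $a\in A$ has $a(i)=t_i$ for at most one $i$.
\end{enumerate}
A task $t$ is \emph{exclusive} if $(t,\ldots,t)$ is a contest. That is, anyone may be given $t$, but no two workers may be given it together.

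For a permutation $\sigma$ of $I$, let $p\circ\sigma$ be the matrix whose $i$th row is $p_{\sigma(i)}$. The technology is \emph{symmetric} if $a\circ\sigma\in A$ and $v(a\circ\sigma,p\circ\sigma)=v(a,p)$ for all $a\in A$, $p$, and $\sigma$. The standard technology is symmetric, and all of its tasks are exclusive. The same is true if output is the product of the workers' performances instead of their sum.

A \emph{compensation rule} is a Borel measurable function $R:Z^{I\times T}\to\mathbb{R}_+^I$ with $\sum_iR_i(p)\leq y(p)$ for all $p$.

\subsection{Compensation Problems and Mechanism Design}\label{sec:md}

Suppose the firm asks for the profiles, chooses an assignment that is optimal for the reports, and requires each worker to perform her task at the level she announced. Given $p$, we say the report $\hat p_i$ is \emph{safe} for $i$ if
\[
\hat p_i^{a(i)}\leq p_i^{a(i)}\quad\text{for every }a\in A^*(\hat p_i,p_{-i}).
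\]
A worker who makes a safe report can do what she promised however the firm breaks ties. No penalty for falling short can deter her.

\begin{axiom}[Strategy-Proofness]
If $\hat p_i$ is safe for $i$ at $p$, then $R_i(p)\geq R_i(\hat p_i,p_{-i})$.
\end{axiom}

There is a simple sufficient condition. If $\hat p_i^{a(i)}\leq p_i^{a(i)}$ for even one $a\in A^*(\hat p_i,p_{-i})$, then
\begin{equation}\label{eq:suff}
y(p)\geq v(a,p)\geq y(\hat p_i,p_{-i}).
\end{equation}
So a rule is strategy-proof whenever, for each $i$ and $p_{-i}$, the compensation $R_i(p)$ is a weakly increasing function of $y(p)$. Under such a rule unsafe reports are unprofitable too, provided a worker who falls short is paid nothing.

Our setting differs from the classical quasi-linear one. There an agent enjoys the true value of the chosen alternative, and truthfulness forces her payoff to move one for one with total surplus \citep{green77,holmstrom79}. This typically rules out budget balance \citep{walker}. Here output belongs to the firm, and the budget can be balanced. Compensation may respond to output at any rate, and it may jump at points that depend on what the other workers report.

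\section{Main Results}

We use two axioms from \citet{stovall}.

\begin{axiom}[Efficiency]
$\sum_iR_i(p)=y(p)$ for all $p$.
\end{axiom}

\begin{axiom}[Symmetry]
$R_i(p)=R_j(p)$ whenever $p_i=p_j$.
\end{axiom}

\subsection{The Impartial Rules}

Let $D_i$ be the set of pairs $(c,p_{-i})$ such that $c=y(r,p_{-i})$ for some profile $r$. If $(c,p_{-i})\in D_i$, then $(c',p_{-i})\in D_i$ for every $c'>c$.

\begin{axiom}[Impartial Rule]
A rule $R$ is Impartial if there are functions $G_i:D_i\to\mathbb{R}_+$, weakly increasing in their first argument, such that $R_i(p)=G_i(y(p),p_{-i})$ for all $i$ and $p$, and
\begin{equation}\label{eq:bal}
\sum_{i\in I}G_i(c,p_{-i})=c\quad\text{for every $p$ and every $c\geq y(p)$.}
\end{equation}
\end{axiom}

Fixed shares of output are Impartial. For another example with three workers, give worker 3 one third of the output, and let her report determine the proportions in which the other two split the rest.

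The force of the definition is in the range of $c$. Efficiency asks for \eqref{eq:bal} only at $c=y(p)$. For larger $c$, the number $G_i(c,p_{-i})$ is what $i$ would be paid if she alone raised output to $c$. The terms of the sum thus come from $n$ different productivity matrices, and no single budget constraint links them. For instance, if every worker kept the whole of any increase that she brought about, the sum would be $y(p)+n(c-y(p))$.

\begin{theorem}\label{thm:main}
Suppose the technology has a contest. A compensation rule satisfies Efficiency and Strategy-Proofness if and only if it is Impartial.
\end{theorem}

An Impartial rule satisfies Efficiency by \eqref{eq:bal} and Strategy-Proofness by \eqref{eq:suff}. We prove the converse in three lemmas. The first uses only Strategy-Proofness.

\begin{lemma}\label{lem:mono}
Let $R$ satisfy Strategy-Proofness. If $p_{-i}=\hat p_{-i}$ and $y(p)>y(\hat p)$, then $R_i(p)\geq R_i(\hat p)$.
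\end{lemma}

\begin{proof}
Take $a\in A^*(p)$ and set $t=a(i)$. We have $\hat p_i^t<p_i^t$, since otherwise $y(\hat p)\geq v(a,\hat p)\geq y(p)$. Form $\tilde p$ from $\hat p$ by raising entry $(i,t)$ to $p_i^t$. Understatements are always safe, so $R_i(\tilde p)\geq R_i(\hat p)$. Any $b\in A$ with $b(i)\neq t$ satisfies
\[
v(b,\tilde p)=v(b,\hat p)<y(p)=v(a,\tilde p).
\]
Hence every assignment in $A^*(\tilde p)$ gives $t$ to $i$. This makes $\tilde p_i$ safe at $p$, so $R_i(p)\geq R_i(\tilde p)$.
\end{proof}

For the rest of the proof, let $R$ satisfy both axioms. For $(c,p_{-i})\in D_i$, define
\[
G_i(c,p_{-i})\coloneqq\inf\{R_i(r,p_{-i}):y(r,p_{-i})>c\}.
\]
This is finite, and it is weakly increasing and right-continuous in $c$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:upper}
R_i(p)\leq G_i(y(p),p_{-i}).
\end{equation}
Call $i$ \emph{regular} at $p$ if \eqref{eq:upper} is an equality, and call $p$ regular if every worker is regular at $p$. Lemma~\ref{lem:mono} also gives
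\[
G_i(y(p),p_{-i})=\lim_{m\to\infty}R_i(p_i+\tfrac1m\one,p_{-i}),
\]
so the set of matrices at which $i$ is regular is Borel.

Call $i$ \emph{active} at $p$ if $y(r,p_{-i})<y(p)$ for some profile $r$. A worker whose productivities are all positive is active. By the definition of $G_i$, we have $G_i(c,p_{-i})\leq R_i(p)$ whenever $(c,p_{-i})\in D_i$ and $c<y(p)$. Therefore
\begin{equation}\label{eq:cont}
\text{an active worker $i$ is regular at $p$ if $G_i(\cdot,p_{-i})$ is continuous at $y(p)$.}
\end{equation}

Finally, set
\[
F(c,p)\coloneqq\sum_{i\in I}G_i(c,p_{-i})-c
\]
wherever all terms are defined. Call $p$ \emph{balanced} if $F(c,p)=0$ for all $c\geq y(p)$. By Efficiency and \eqref{eq:upper}, $p$ is regular if and only if $F(y(p),p)=0$. In particular, a balanced matrix is regular. So the theorem will follow once we show that every matrix is balanced.

Fix a contest $(t_1,\ldots,t_n)$. For $S\subset I$ and $h\in(0,\infty)^I$, let $p[S,h]$ be the matrix obtained from $p$ by adding $h_j$ to entry $(j,t_j)$ for each $j\in S$.

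\begin{lemma}\label{lem:cube}
Fix $p$. Suppose that for almost every $h$, each matrix $p[S,h]$ with $y(p[S,h])>y(p)$ is regular. Then $p$ is balanced.
\end{lemma}

\begin{proof}
Write $\ell_j(h_j)\coloneqq y(p[\{j\},h])$. An assignment uses at most one of the raised entries, so for nonempty $S$,
\begin{equation}\label{eq:max}
y(p[S,h])=\max_{j\in S}\ell_j(h_j).
\end{equation}
The function $\ell_j$ is continuous and unbounded, and it tends to $y(p)$ as $h_j\to0$. Hence the preimage under $\ell_j$ of any nonempty open subinterval of $(y(p),\infty)$ has positive measure.

Let $\Omega$ be a Borel set of full measure on which the hypothesis holds. Call $(h_1,\ldots,h_j)$ \emph{typical} if almost every completion of it lies in $\Omega$. For $j=n$ this means $h\in\Omega$. By Fubini's theorem, if $(h_1,\ldots,h_{j-1})$ is typical, then so is $(h_1,\ldots,h_j)$ for almost every $h_j$.

Fix $c\geq y(p)$ and $\epsilon>0$, and let $J_0=(c,c+\epsilon)$. We choose $h_1,\ldots,h_n$ in turn, together with nonempty open intervals $J_0\supset J_1\supset\cdots\supset J_n$ such that $J_j$ has left endpoint $c_j\coloneqq\ell_j(h_j)$.

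At step $j$, choose $h_j$ so that $(h_1,\ldots,h_j)$ is typical and $c_j\in J_{j-1}$. Then $c_j$ exceeds $y(p)$ and all of $c_1,\ldots,c_{j-1}$. Consider a set $S$ whose largest element is $j$. The matrix $p[S,h]$ is now determined. Its output is $c_j$ by \eqref{eq:max}, and it is regular because $(h_1,\ldots,h_j)$ has a completion in $\Omega$. Thus $F(c_j,p[S,h])=0$. By right-continuity, there is an open interval $J_j\subset J_{j-1}$ with left endpoint $c_j$ on which $|F(\cdot,p[S,h])|<\epsilon$ for each of these finitely many sets $S$.

Take $c^*\in J_n$. Then $|F(c^*,p[S,h])|<\epsilon$ for every nonempty $S$. The term $G_i(c^*,p[S,h]_{-i})$ does not depend on whether $i\in S$, and so
\begin{equation}\label{eq:alt}
\sum_{S\subset I}(-1)^{|S|}F(c^*,p[S,h])=0.
\end{equation}
It follows that $|F(c^*,p)|<2^n\epsilon$, where $c<c^*<c+\epsilon$. Letting $\epsilon\to0$ and using right-continuity gives $F(c,p)=0$.
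\end{proof}

If $R$ were continuous, every matrix would be regular and we would be done. But jumps cannot be dismissed. Take the standard technology and restrict attention to matrices in which only the first task is productive. On that domain, giving all output to the most productive worker, with ties broken by index, satisfies both axioms and is far from impartial. The next lemma rules out such jumps on the full domain. It starts from generic matrices and then lets the workers have arbitrary profiles, one worker at a time.

\begin{lemma}\label{lem:all}
For every $K\subset I$ and every $p_K$, the matrix $p$ is balanced for almost every $p_{-K}$.
\end{lemma}

\begin{proof}
We use induction on $|K|$. Assume the claim for all proper subsets of $K$. (For $K=\emptyset$ nothing is assumed.)

\emph{Step 1. For every $p_K$, the matrix $p$ is regular for almost every $p_{-K}$.}

Let $i\notin K$ and fix $p_{-i}$. The monotone function $G_i(\cdot,p_{-i})$ has countably many discontinuities, and $y$ is strictly increasing as $p_i$ moves in the direction $\one$. By \eqref{eq:cont}, the set of positive profiles $p_i$ at which $i$ is not regular meets each line parallel to $\one$ in a countable set. This set is Borel, so it is null. By Fubini's theorem, $i$ is regular for almost every $p_{-K}$.

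Let $i\in K$. By the claim for $K\setminus\{i\}$ and Fubini's theorem, almost every $p_{-K}$ has the property that $(r,p_{-i})$ is balanced for almost every profile $r$. Fix such a $p_{-K}$ and suppose $i$ is active at $p$. The profiles $r$ with $y(r,p_{-i})<y(p)$ form a nonempty open subset of $Z^T$, so one of them makes $q=(r,p_{-i})$ balanced. On $[y(q),\infty)$, the $n$ weakly increasing functions $G_j(\cdot,q_{-j})$ sum to the identity. None of them can jump. In particular $G_i(\cdot,p_{-i})$ is continuous at $y(p)$, and $i$ is regular by \eqref{eq:cont}.

We have shown that for every $p_K$ and almost every $p_{-K}$, every active worker is regular. When $Z=(0,\infty)$ all workers are active, and Step 1 is complete. For the standard technology, Lemma~\ref{lem:zero} in the Appendix completes it.

\emph{Step 2. The claim holds for $K$.}

Fix $p_K$. For given $S$ and $h$, the rows of $p[S,h]$ in $K$ are fixed, and its other rows are a translate of $p_{-K}$. By Step 1, $p[S,h]$ is regular for almost every $p_{-K}$. The set of pairs $(p_{-K},h)$ for which some $p[S,h]$ is not regular is Borel, and is therefore null. Hence almost every $p_{-K}$ satisfies the hypothesis of Lemma~\ref{lem:cube}.
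\end{proof}

Taking $K=I$ in Lemma~\ref{lem:all} shows that every matrix is balanced. This proves Theorem~\ref{thm:main}.

\subsection{The Egalitarian Rule}

\begin{axiom}[Egalitarian Rule]
$E_i(p)\coloneqq y(p)/n$ for all $i$ and $p$.
\end{axiom}

Symmetry constrains a rule only on the null set of matrices with two identical rows. It is nevertheless enough to single out $E$.

\begin{theorem}\label{thm:egal}
Suppose the technology is symmetric and has an exclusive task. Then a compensation rule satisfies Efficiency, Symmetry, and Strategy-Proofness if and only if it is the Egalitarian rule.
\end{theorem}

\begin{proof}
The rule $E$ is Impartial and symmetric. Conversely, let $R$ satisfy the axioms, and let $(G_i)$ be as in Theorem~\ref{thm:main}. Let $t$ be an exclusive task. Fix $p^*$, set $c=y(p^*)$, and let $\delta$ be the smallest entry of $p^*$. For $K\subset I$, let $P_K$ be the set of matrices $p$ such that $y(p)\leq c$, all entries are at least $\delta$, and $p_j^s=\delta$ whenever $j\notin K$ and $s\neq t$. We show by induction on $|K|$ that
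\begin{equation}\label{eq:equal}
G_i(c,p_{-i})=c/n\quad\text{for all $i\in I$ and $p\in P_K$.}
\end{equation}
Since $p^*\in P_I$, this gives $R(p^*)=E(p^*)$.

Assume \eqref{eq:equal} for the proper subsets of $K$. If $i\in K$, then lowering $p_i$ to $\delta\one$ gives a matrix in $P_{K\setminus\{i\}}$ with the same $p_{-i}$. So \eqref{eq:equal} holds for the workers in $K$.

Now suppose $K\neq I$ and fix $p_K$. A matrix in $P_K$ is then described by the numbers $x_j=p_j^t$ for $j\notin K$. Consider the highest output among assignments that give $t$ to a worker $j\notin K$. Since $t$ is exclusive, it depends on $x$ only through $x_j$. Since the technology is symmetric, it is the same function $\psi(x_j)$ for every such $j$. The remaining assignments have outputs that do not depend on $x$ and are at most $c$. The function $\psi$ is continuous, strictly increasing, and unbounded, with $\psi(\delta)\leq c$. Let $\bar x$ solve $\psi(\bar x)=c$. Then $p\in P_K$ exactly when every $x_j$ lies in $[\delta,\bar x]$, and in that case $y(p)=c$ if some $x_j$ equals $\bar x$.

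We use a second induction, on the number of workers $j\notin K$ with $x_j<\bar x$. For such a worker, raising $x_j$ to $\bar x$ reduces this number and leaves $p_{-j}$ unchanged. So $G_j(c,p_{-j})=c/n$. It remains to treat the workers with $x_j=\bar x$. If there are any, then $y(p)=c$, and $R_i(p)=G_i(c,p_{-i})$ for all $i$. These workers have identical profiles, and everyone else receives $c/n$. By Symmetry and Efficiency, they receive $c/n$ as well.
\end{proof}

\citet{stovall} characterizes $E$ by Efficiency, Symmetry, and Group Productivity Monotonicity, which says that every $R_i$ is weakly increasing in the whole matrix. His theorem follows from ours. An efficient rule with his monotonicity property is continuous, because its weakly increasing coordinates have a continuous sum. To see that it is strategy-proof, let $\hat p_i$ be safe at $p$, and let $\tilde p$ be the entrywise maximum of $p$ and $\hat p=(\hat p_i,p_{-i})$. By \eqref{eq:suff}, $y(\tilde p)=\max\{y(p),y(\hat p)\}=y(p)$. Monotonicity and Efficiency then give $R_i(p)=R_i(\tilde p)\geq R_i(\hat p)$.

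Without Symmetry a rule may favor some workers. The next result shows that it cannot systematically favor the more productive ones. In the matrix $p\circ\sigma$, the profile $p_i$ is held by worker $\sigma^{-1}(i)$.

\begin{corollary}\label{cor:merit}
Suppose the technology is symmetric and has an exclusive task. If $R$ satisfies Efficiency and Strategy-Proofness, then for all $p$ and $i$,
\[
\frac1{n!}\sum_{\sigma}R_{\sigma^{-1}(i)}(p\circ\sigma)=\frac{y(p)}n,
\]
where the sum is over all permutations of $I$.
\end{corollary}

\begin{proof}
We have $y(p\circ\sigma)=y(p)$ and $A^*(p\circ\sigma)=\{a\circ\sigma:a\in A^*(p)\}$. So each summand defines a rule that satisfies Efficiency and Strategy-Proofness. Their average satisfies both axioms and Symmetry, and Theorem~\ref{thm:egal} applies.
\end{proof}

\subsection{Incentives for Effort}

\citet{stovall} asks what happens when workers can influence their own productivity. Take the standard technology and a matrix $p$ with positive entries. Each worker $i$ chooses an effort $e_i\geq0$, which changes her profile to $p_i+e_i\one$. Her payoff is her compensation at the new matrix less a cost $C_i(e_i)$, where $C_i$ is differentiable and $C_i'(0)=0$. Output is $y(p)+\sum_ie_i$, so maximizing output net of costs requires $C_i'(e_i)=1$ for every $i$.

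A firm that knew $p$ could give each worker the right incentive by paying her what she produces. A firm that relies on reports cannot.

\begin{corollary}\label{cor:effort}
If $R$ satisfies Efficiency and Strategy-Proofness, then every pure Nash equilibrium $e$ of this game satisfies $\sum_{i}C_i'(e_i)=1$.
\end{corollary}

\begin{proof}
Let $q$ be the equilibrium matrix, set $c=y(q)$, and write $g_i=G_i(\cdot,q_{-i})$. A worker who changes her effort by $\eta$ is paid $g_i(c+\eta)$. For $\eta>0$, equilibrium and \eqref{eq:bal} give
\[
\eta=\sum_i\big[g_i(c+\eta)-g_i(c)\big]\leq\sum_i\big[C_i(e_i+\eta)-C_i(e_i)\big].
\]
Hence $\sum_iC_i'(e_i)\geq1$.

For small $\eta>0$, let $q^S$ be $q$ with $\eta\one$ subtracted from the rows in $S$. If $S$ is nonempty, then $y(q^S)\leq c-\eta$ and so $F(c-\eta,q^S)=0$. The cancellation in \eqref{eq:alt} applies to the matrices $q^S$ too, and it yields $F(c-\eta,q)=0$. Since each $g_i$ is weakly increasing, for small $\eta$ we get
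\[
\eta=\sum_i\big[g_i(c)-g_i(c-\eta)\big]\geq\sum_{i:e_i>0}\big[C_i(e_i)-C_i(e_i-\eta)\big].
\]
Together with $C_i'(0)=0$, this gives $\sum_iC_i'(e_i)\leq1$.
\end{proof}

\section{Other Rules, Axioms, and Technologies}

In the first two subsections we use the standard technology.

\subsection{Other Compensation Rules}

Let $p_i^{\max}\coloneqq\max_tp_i^t$, and let $\Delta_i(p)\coloneqq y(p)-y(0,p_{-i})$ be the marginal contribution of worker $i$. \citet{stovall} studies the Shapley Value rule $SV$, and the rules $P^{Av}$, $P^{\max}$, and $P^\Delta$ that pay in proportion to average productivity, $p_i^{\max}$, and $\Delta_i$. He also studies the rule $E^\Delta$, which pays $\Delta_i$ plus an equal share of what is left. A single lie defeats all five.

\begin{example}
Let $p_1=(10,1)$ and $p_2=(2,2)$. The report $\hat p_2=(9,2)$ is safe, since worker 2 is still assigned the second task. Her compensation is as follows.
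\begin{center}
\begin{tabular}{lccccc}
Report & $SV$ & $P^{Av}$ & $P^{\max}$ & $P^\Delta$ & $E^\Delta$\\ \hline
$(2,2)$ & $2$ & $3.2$ & $2$ & $2$ & $2$\\
$(9,2)$ & $5.5$ & $6$ & $108/19$ & $4.8$ & $5.5$
\end{tabular}
\end{center}
\end{example}

His Individual Contribution rule, which pays each worker her own output, is immune to this lie. However, he shows that it can pay a worker more when her productivities fall, so it is not strategy-proof either.

The \emph{Marginal Contribution rule} pays $\Delta_i(p)$ to worker $i$. It is the analogue of the pivotal mechanism. It is feasible because $0\leq\Delta_i(p)\leq p_i^{a(i)}$ for $a\in A^*(p)$. It satisfies Symmetry and Strategy-Proofness but not Efficiency. This rule, $SV$, and the rule that gives everything to worker 1 show that the axioms in Theorem~\ref{thm:egal} are independent.

\subsection{Other Axioms}

Several of Stovall's axioms ask for a link between productivity and pay. \emph{Constant Productivity} requires $R_i(p)=\alpha$ whenever $p_i=\alpha\one$. \emph{Trivialness} requires this only when all rows are constant. \emph{Boundedness} requires $R_i(p)$ to lie between the smallest and largest entries of $p_i$. \emph{Strict Order Preservation} requires higher pay for a worker who is better than another at every task.

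Each of these properties is preserved by the averaging in Corollary~\ref{cor:merit}, and $E$ has none of them. So each is incompatible with Efficiency and Strategy-Proofness together. If the firm has an owner who keeps the residual, the first of them determines the rule.

\begin{proposition}
Under the standard technology, a compensation rule satisfies Strategy-Proofness and Constant Productivity if and only if it is the Marginal Contribution rule.
\end{proposition}

\begin{proof}
We have $y(\alpha\one,p_{-i})=y(0,p_{-i})+\alpha$, so the Marginal Contribution rule satisfies Constant Productivity. If $R$ satisfies both axioms, then Lemma~\ref{lem:mono} gives $R_i(p)\leq\alpha$ for $\alpha>\Delta_i(p)$, and $R_i(p)\geq\alpha$ for $0\leq\alpha<\Delta_i(p)$. Since $R_i(p)\geq0$, we get $R_i(p)=\Delta_i(p)$.
\end{proof}

An Impartial rule may let a worker move money among her colleagues at no cost to herself. The next axiom forbids this.

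\begin{axiom}[Weak Non-Bossiness]
If $p_{-i}=\hat p_{-i}$, $y(p)=y(\hat p)$, and $R_i(p)=R_i(\hat p)$, then $R(p)=R(\hat p)$.
\end{axiom}

With this axiom, the firm must behave as if it observed nothing but total output.

\begin{proposition}
Under the standard technology, a compensation rule satisfies Efficiency, Strategy-Proofness, and Weak Non-Bossiness if and only if $R_i(p)=\phi_i(y(p))$ for weakly increasing functions $\phi_i:\mathbb{R}_+\to\mathbb{R}_+$ with $\sum_i\phi_i(c)=c$ for all $c$.
\end{proposition}

\begin{proof}
Such rules satisfy the axioms. Conversely, take $(G_i)$ from Theorem~\ref{thm:main}. Let $p$ and $\hat p$ differ only in entry $(i,t)$, with both outputs at most $c$. Let $j\neq i$. The best output among assignments that give $t$ to $j$ does not depend on entry $(i,t)$. Raise entry $(j,t)$ in both matrices until that output is $c$. The two new matrices have output $c$ and differ only in row $i$, so they give $i$ the same compensation. By Weak Non-Bossiness, $G_j(c,p_{-j})=G_j(c,\hat p_{-j})$. Lowering the entries to zero one at a time gives $G_j(c,p_{-j})=G_j(c,0)$, which we take as $\phi_j(c)$.
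\end{proof}

\subsection{Other Technologies}

We now ask whether the contest in Theorem~\ref{thm:main} is needed. We consider two families of additive and symmetric technologies. In a \emph{shift technology}, task $t$ has $k_t\geq1$ positions, $\sum_tk_t\geq n$, and $A$ consists of all assignments that respect these capacities. In a \emph{project technology}, all workers must be given the same task, so $y(p)=\max_t\sum_ip_i^t$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For a shift technology, the following are equivalent: $k_t=1$ for some $t$; every rule satisfying Efficiency and Strategy-Proofness is Impartial; $E$ is the only rule satisfying Efficiency, Symmetry, and Strategy-Proofness.
\item[(ii)] For a project technology, every rule satisfying Efficiency and Strategy-Proofness is Impartial if and only if $|T|\geq n$.
\end{enumerate}
\end{theorem}

\begin{proof}
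(i) A task with one position is exclusive, so the first statement implies the other two by Theorems~\ref{thm:main} and~\ref{thm:egal}. Suppose instead that $k_t\geq2$ for all $t$. Let $L_i(p)$ be the set of workers $j\neq i$ such that all rows other than $p_i$ and $p_j$ are constant. This set depends only on $p_{-i}$. Define
\[
R_i(p)\coloneqq\frac{y(p)}n+\frac1n\sum_{j\in L_i(p)}\big(p_i^{\max}-p_j^{\max}\big).
\]
This satisfies Symmetry. It satisfies Efficiency because $j\in L_i(p)$ if and only if $i\in L_j(p)$.

If $j\in L_i(p)$, then $i$ and $j$ can both be given their best tasks, and so $y(p)=\sum_kp_k^{\max}$. This shows that $R_i(p)\geq0$. It also lets us replace $p_i^{\max}$ in the formula by $y(p)-\sum_{k\neq i}p_k^{\max}$. Thus $R_i$ is an increasing function of $y(p)$ given $p_{-i}$, and $R$ is strategy-proof.

When $p_k=\alpha_k\one$ for all $k$, we get $R_i(p)=\alpha_i$. So $R\neq E$. If $R$ were Impartial, then at such a matrix we would have $G_i(c,p_{-i})=\alpha_i+c-y(p)$ for $c>y(p)$, contrary to \eqref{eq:bal}.

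(ii) Any $n$ distinct tasks form a contest, so Theorem~\ref{thm:main} applies when $|T|\geq n$. Suppose $m=|T|<n$, and let
\[
\Phi(c,p)\coloneqq c\prod_{t\in T}\Big(1-\sum_{j\in I}\frac{p_j^t}c\Big).
\]
Then $\Phi(y(p),p)=0$, and $\Phi(c,p)>0$ for $c>y(p)$. Expanding the product gives $(n+1)^m$ terms. Each is $\pm c$ times a product of at most $m$ ratios $p_j^t/c$, so each omits at least one worker. Divide every term equally among the workers it omits, and let $H_i(c,p_{-i})$ be the total that goes to $i$. Then $\sum_iH_i=\Phi$.

On $D_i$ the ratios that appear in $H_i$ lie in $[0,1]$. Hence $|H_i|\leq(n+1)^mc$ and $|\partial H_i/\partial c|\leq m(n+1)^m$. It follows that
\[
G_i(c,p_{-i})\coloneqq\frac cn+\frac{H_i(c,p_{-i})}{nm(n+1)^m}
\]
is nonnegative and weakly increasing in $c$. The rule $R_i(p)=G_i(y(p),p_{-i})$ therefore satisfies Strategy-Proofness, and it satisfies Efficiency since $\Phi(y(p),p)=0$. The rule determines $G_i$ on all of $D_i$, and \eqref{eq:bal} fails for every $c>y(p)$. So it is not Impartial.
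\end{proof}

The rule in part (i) differs from $E$ only when at least $n-2$ rows are constant. The rule in part (ii) is continuous.

\section{Discussion}

Our results concern a firm that maximizes output exactly, pays all of it out, and wants truthful reports whatever each worker believes about the others. Relaxing these requirements changes what is possible. For example, under the standard technology the firm could borrow a device of \citet{faltings}. It leaves one randomly chosen worker out of production, pays the others their marginal contributions in the smaller group, and gives her the remainder. This rewards productivity, and the expected loss of output is $\frac1n\sum_i\Delta_i(p)\leq y(p)/n$. The conflict we have described is thus most pressing in small groups. We do not know the least loss needed for a given amount of merit pay, nor have we considered Bayesian incentives under a known prior.

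The firm could also test workers at tasks they are not assigned. If it checked each worker at the task she claims is her best, then $P^{\max}$ would become truthful, since it is increasing in both $y(p)$ and $p_i^{\max}$. \citet{meir} and \citet{ertemel} study how to economize on audits when each agent reports a single number. It would be useful to know how many tests each of Stovall's axioms requires.

Finally, Theorem~\ref{thm:sharp} settles the role of a contest in two families of technologies. A description of all technologies for which the conclusion of Theorem~\ref{thm:main} holds remains open.

\appendix
\section*{Appendix}
\section{Zero Productivities}

This appendix completes Step 1 of Lemma~\ref{lem:all} for the standard technology, where a worker may be inactive. The rule $R$ satisfies Efficiency and Strategy-Proofness throughout.

A \emph{matching} is a set of worker--task pairs in which no worker or task appears twice. Its \emph{weight} in $p$ is the sum of the corresponding entries. Entries are nonnegative and $|T|\geq n$, so the greatest weight of a matching is $y(p)$. We call a matching of that weight \emph{optimal}. Let $U(p)$ be the set of tasks that are covered by every optimal matching. Then $|U(p)|\leq n$. The map $U$ is Borel, as it is determined by finitely many linear inequalities.

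\begin{lemma}\label{lem:match}
Suppose $i$ is not active at $p$. Then there are a profile $r$ with rational entries and a task $t$ such that $q=(r,p_{-i})$ has the following properties.
\begin{enumerate}
\item[(i)] $y(q)=y(p)$, and $r$ is safe for $i$ at $p$.
\item[(ii)] If $q'$ is obtained from $q$ by raising entries in column $t$, and $y(q')>y(q)$, then $|U(q')|>|U(p)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p^0=(0,p_{-i})$ and $U=U(p^0)$, and write $w$ for weight in $p^0$. As $i$ is not active, $y(p^0)=y(p)$. So every optimal matching for $p^0$ is optimal for $p$, which gives $U(p)\subset U$.

Fix an optimal matching $N$ for $p^0$ that omits $i$. It covers at most $n-1$ tasks. Let $t$ be a task that it misses, so that $t\notin U$. Choose a rational $\epsilon>0$ smaller than every positive difference $w(M_1)-w(M_2)$ between two matchings. Let $r$ equal $\epsilon$ on $U$ and $0$ elsewhere.

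(i) A matching that pairs $i$ with a task in $U$ is not optimal for $p^0$, because deleting that pair would uncover the task at no cost. By the choice of $\epsilon$, its weight in $q$ is less than $y(p^0)$. Every other matching has the same weight in $q$ as in $p^0$. Hence $y(q)=y(p)$, and every optimal assignment for $q$ gives $i$ a task at which $r$ is zero. So $r$ is safe.

(ii) It suffices to show that every optimal matching for $q'$ covers $U\cup\{t\}$. Since $y(q')>y(q)$, such a matching contains a pair $(j,t)$. The rest of it, $M'$, has the greatest weight in $q$ among matchings that avoid $j$ and $t$. We must show that $M'$ covers $U$.

If $j=i$, then $N$ is one of those matchings. So $M'$ is optimal for $p^0$ and covers $U$.

Let $j\neq i$, and suppose $M'$ misses some $s\in U$. Then $M'$ pairs $i$ with some $s'\in U$, since otherwise moving $i$ to $s$ would add $\epsilon$ to its weight. Let $M=M'\setminus\{(i,s')\}$. Any matching that avoids $i$, $j$, and $t$ has weight at most $w(M)+\epsilon$. By the choice of $\epsilon$, it has weight at most $w(M)$.

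The tasks $s$ and $s'$ are covered by $N$ and not by $M$. So each is an endpoint of a component of the symmetric difference $M\triangle N$, and these components are alternating paths. On the path that starts at $s$, every later task is reached through a pair in $M$. Hence $s'$ is not on it, and the two paths are disjoint. One of them, call it $Q$, avoids $j$. It also avoids $i$ and $t$, because $M$ and $N$ do. Thus $w(M\triangle Q)\leq w(M)$. Since
\[
w(M\triangle Q)+w(N\triangle Q)=w(M)+w(N),
\]
the matching $N\triangle Q$ is optimal for $p^0$. But it misses $s$ or $s'$, contrary to the definition of $U$.
\end{proof}

\begin{lemma}\label{lem:zero}
Fix $K\subset I$. Suppose that for every $p_K$ and almost every $p_{-K}$, every active worker is regular at $p$. Then for every $p_K$ and almost every $p_{-K}$, the matrix $p$ is regular.
\end{lemma}

\begin{proof}
We prove the following by downward induction on $u$: for every $p_K$ and almost every $p_{-K}$, if $|U(p)|\geq u$, then $p$ is regular. This is vacuous for $u=n+1$, and the case $u=0$ is the lemma.

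Assume it for $u+1$, and fix $p_K$. Take $i\in K$, a rational profile $r$, and a task $t$. Let $q=(r,p_{-i})$, and define $q[S,h]$ using the contest $(t,\ldots,t)$. For given $S$ and $h$, the rows of $q[S,h]$ in $K$ are fixed, and the others are a translate of $p_{-K}$. By the inductive hypothesis and Fubini's theorem, almost every $p_{-K}$ has the following property:
\begin{equation}\label{eq:ind}
\text{for almost every $h$, each $q[S,h]$ with $|U(q[S,h])|\geq u+1$ is regular.}
\end{equation}
There are countably many triples $(i,r,t)$. So for almost every $p_{-K}$, property \eqref{eq:ind} holds for all triples, all entries of $p_{-K}$ are positive, and every active worker is regular at $p$.

Fix such a $p_{-K}$ with $|U(p)|\geq u$, and let $i$ be a worker who is not active. Then $i\in K$. Take $r$ and $t$ from Lemma~\ref{lem:match}. By part (ii) of that lemma and \eqref{eq:ind}, the matrix $q$ satisfies the hypothesis of Lemma~\ref{lem:cube}. So $q$ is balanced, and hence regular. By part (i) and Strategy-Proofness,
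\[
R_i(p)\geq R_i(q)=G_i(y(q),p_{-i})=G_i(y(p),p_{-i}).
\]
With \eqref{eq:upper}, this shows that $i$ is regular at $p$.
\end{proof}

\end{document}
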